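# Sequential Extremal Principle: Limits of Dual Characterisations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential extended extremal principle characterises approximate stationarity of closed sets in Asplund spaces by sequences of normals. For extremality, stationarity and the properties with fixed translations, it gives only necessary conditions. We show that in an infinite-dimensional separable Banach space this gap cannot be closed by any condition asserting the existence of sequences of points and normals that satisfy a Borel relation. Approximate stationarity is a Borel property. For a pair of sets it becomes $\boldsymbol\Sigma^1_2$-complete once one fixes any sequence of translations that moves the two sets relative to each other. Extremality and stationarity are $\boldsymbol\Pi^1_1$-complete for such fixed translations and $\boldsymbol\Sigma^1_2$-complete for non-fixed ones. For convex sets, the obstruction occurs exactly when the translations are fixed and the space is nonreflexive. In $\ell_2$, conventional extremality of a hyperplane and an intersection of three quadrics is already $\boldsymbol\Sigma^1_2$-complete, and three is the least such number.

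**Keywords** extremal principle · stationarity · generalised separation · quadric · projective set

**Mathematics Subject Classification** 49J52 · 49J53 · 03E15 · 46B10

## 1 Introduction

We determine how far the sequential extremal principle of Cuong, Kruger and Thao [5] can be improved towards a necessary and sufficient condition.

The conventional extremal principle [11, 13] derives generalised separation from extremality. In Asplund spaces, its conclusion is equivalent to the weaker property of approximate stationarity [10]. These results were carried over from points to sequences in [4]. They were refined in [5], where the translations that pull the sets apart become part of the data.

Throughout, $X\ne\{0\}$ is a separable real Banach space, $\Omega_1,\ldots,\Omega_n$ $(n>1)$ are nonempty closed subsets of $X$, and $\widehat\Omega:=\Omega_1\times\dots\times\Omega_n$. The space $X^n$ carries the maximum norm. For $\mathbf y\in X^n$, put
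$$\zeta(\mathbf y):=d\Big(0,\bigcap_{i=1}^n(\Omega_i-y_i)\Big)\in[0,+\infty].$$

**Definition 1.1** ([5, Definitions 2.1 and 2.2]). Let $\sigma_{\mathbf x}:=\{\mathbf x^k\}\subset\widehat\Omega$ and $\sigma_{\mathbf a}:=\{\mathbf a^k\}\subset X^n\setminus\{0\}$ with $\mathbf a^k\to0$. At $\sigma_{\mathbf x}$ and with respect to $\sigma_{\mathbf a}$, the collection $\{\Omega_1,\ldots,\Omega_n\}$ is

1. *extremal* (**E**) if $\liminf_k\zeta(\mathbf x^k+\mathbf a^k)>0$, and *globally extremal* (**GE**) if this lower limit is $+\infty$;
2. *stationary* (**S**) if $\alpha(\sigma_{\mathbf x};\sigma_{\mathbf a}):=\limsup_k\|\mathbf a^k\|/\zeta(\mathbf x^k+\mathbf a^k)=0$;
3. *approximately stationary* (**AS**) if the infimum $\widetilde\alpha(\sigma_{\mathbf x};\sigma_{\mathbf a})$ of $\alpha(\sigma_{\mathbf u};\sigma_{\mathbf a})$ over all $\sigma_{\mathbf u}\subset\widehat\Omega$ with $\mathbf u^k-\mathbf x^k\to0$ equals $0$.

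For each such property $\mathbf P$, we write $\mathbf P(\sigma_{\mathbf x};\sigma_{\mathbf a})$ (*fixed translations*). We write $\mathbf P(\sigma_{\mathbf x})$ if it holds for some $\sigma_{\mathbf a}$ (*non-fixed translations*).

When all $\mathbf x^k=0$, we write $0$ for $\sigma_{\mathbf x}$. Thus $\mathbf E(0)$ is conventional extremality at the origin. In both versions, $\mathbf{GE}\Rightarrow\mathbf E\Rightarrow\mathbf S\Rightarrow\mathbf{AS}$.

As in [5], $N$ denotes the Fréchet normal cone if $X$ is Asplund and the Clarke normal cone otherwise.

**Theorem 1.1** ([5, Corollary 3.1 and Theorem 3.2]). *If $\mathbf{AS}(\sigma_{\mathbf x};\sigma_{\mathbf a})$ holds, there exist $\mathbf y^k\in\widehat\Omega$ and $y_i^{*k}\in N_{\Omega_i}(y_i^k)$ such that*
$$\mathbf y^k-\mathbf x^k\to0,\qquad \sum_{i=1}^n\|y_i^{*k}\|=1,\qquad \sum_{i=1}^ny_i^{*k}\to0.\tag{GS}$$
*They can be chosen together with $\mathbf u^k\in\widehat\Omega$ and $v^k\in X$ so that, with $z_i^k:=v^k-y_i^k+u_i^k+a_i^k$,*
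$$\mathbf u^k-\mathbf x^k\to0,\qquad v^k\to0,\qquad \langle\mathbf y^{*k},\mathbf z^k\rangle/\|\mathbf z^k\|\to1.\tag{PD}$$
*If $X$ is Asplund, the existence of sequences satisfying (GS) is equivalent to $\mathbf{AS}(\sigma_{\mathbf x})$.*

Thus one of the eight properties is characterised. One may hope to characterise the other seven by strengthening (PD) or adding further restrictions of this kind.

To cover all such attempts at once, we call a condition *sequential* if it asserts the existence of sequences of points and normals that satisfy some Borel relation with the data (Definition 2.1). The relation may involve norms, pairings, distances to the sets, limits and rates of convergence.

**Theorem 1.2 (Limits of the sequential extremal principle).** *Let $\dim X=\infty$ and $n=2$.*

1. *Fix any $\sigma_{\mathbf a}$ with $a_1^k\ne a_2^k$ for all $k$. Every sequential condition that is necessary for $\mathbf{GE}(0;\sigma_{\mathbf a})$ is satisfied by some pair of closed sets for which even $\mathbf{AS}(0;\sigma_{\mathbf a})$ fails.*
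2. *Every sequential condition that is necessary for $\mathbf{GE}(0)$ is satisfied by some pair, consisting of a closed set and a hyperplane, for which $\mathbf S(0)$ fails.*

The assumption on $\sigma_{\mathbf a}$ is needed, up to finitely many terms. If $a_1^k=a_2^k$ infinitely often, then $\widetilde\alpha\ge1$ for every pair of sets.

The proof determines the exact descriptive complexity of each property.

**Theorem 1.3 (Classification).** *The properties in Definition 1.1 have the following complexity.*

| Setting | **GE**, **E**, **S**, non-fixed | **AS**, non-fixed | **GE**, **E**, **S**, fixed | **AS**, fixed |
|---|---|---|---|---|
| $\dim X<\infty$ | Borel | Borel | Borel | Borel |
| $\dim X=\infty$ | $\boldsymbol\Sigma^1_2$-complete | Borel | $\boldsymbol\Pi^1_1$-complete | $\boldsymbol\Sigma^1_2$-complete |
| convex sets, $X$ reflexive | Borel | Borel | Borel | Borel |
| convex sets, $X$ nonreflexive | Borel | Borel | $\boldsymbol\Pi^1_1$-complete | $\boldsymbol\Sigma^1_2$-complete |

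*In each setting, a property is equivalent to a sequential condition exactly when its entry is "Borel". Completeness holds already for $n=2$ and $\sigma_{\mathbf x}=0$. In the last two columns, it holds for each single $\sigma_{\mathbf a}$ as in Theorem 1.2.*

The obstruction also occurs for sets given by a few simple equations. A *quadric* is the zero set of a continuous polynomial of degree at most two.

**Theorem 1.4 (Two and three quadrics).** *Let $X=\ell_2$, $n=2$, and let $\Omega_2$ be a fixed closed hyperplane through the origin. Let $\Omega_1$ range over intersections of $m$ quadrics.*

1. *If $m\le2$, each of the eight properties is equivalent to a sequential condition.*
2. *If $m\ge3$, the properties $\mathbf{GE}(0)$, $\mathbf E(0)$ and $\mathbf S(0)$ are $\boldsymbol\Sigma^1_2$-complete, and none is equivalent to a sequential condition.*

The positive assertions show that the lower estimates are sharp. They do not claim that the resulting conditions are as convenient as (GS).

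The closest limitation result we know is due to Mordukhovich and Shao [13]: the extremal principle with Fréchet normals fails outside Asplund spaces. It concerns the necessity of one particular condition. Our results concern the sufficiency of every sequential condition, and they apply in Hilbert space.

The method comes from descriptive set theory. Measurability of intersections of closed sets, which fails in general, was studied by Christensen [3]; see also [9, Section 27]. Complete $\boldsymbol\Sigma^1_2$ sets in harmonic analysis were found in [2]. Tree constructions in nonreflexive spaces were used for norm-attaining functionals [8, 12] and for weak\* derived sets [14], and Lemma 3.2 follows that approach. Section 4 uses the classical fact, going back to Sierpiński, that a semicontinuous function can have a non-Borel range. The case of two quadrics is akin to the convexity theorem of Dines [6] and to Agler's result that numerical ranges are Borel [1].

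Section 2 defines sequential conditions and proves the upper estimates. Section 3 proves the lower estimates for fixed and non-fixed translations. Section 4 treats quadrics.

### Preliminaries

The symbols $\mathbb B$ and $B_\varepsilon(x)$ denote the open unit ball and the open ball with centre $x$ and radius $\varepsilon$. We put $\mathcal C:=\{0,1\}^{\mathbb N}$ and $\mathcal N:=\mathbb N^{\mathbb N}$. The space $\mathcal N$ is homeomorphic to $\mathcal C\times\mathcal N$ and to the set of irrationals in $(0,1)$.

*Projective sets.* The facts in this paragraph and the next can be found in [9]. In standard Borel spaces, projections of Borel sets are called analytic. Their complements are coanalytic ($\boldsymbol\Pi^1_1$), and projections of coanalytic sets are $\boldsymbol\Sigma^1_2$. Each class is closed under countable unions, countable intersections and Borel preimages. There are coanalytic subsets of $\mathcal C$ that are not analytic. A set in one of these classes is *complete* if every subset of $\mathcal C$ in that class is its preimage under a Borel map. By the Arsenin–Kunugui theorem, a Borel set with $\sigma$-compact sections has a Borel projection.

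*The data.* The nonempty closed subsets of $X$ form a standard Borel space under the Effros structure, generated by the functions $\Omega\mapsto d(x,\Omega)$. There are Borel maps $\Omega\mapsto\omega_j(\Omega)$ $(j\in\mathbb N)$ whose values form a dense subset of $\Omega$. Conversely, the closure of a sequence of points depending in a Borel way on a parameter is a Borel function of that parameter. The tuples $(\Omega_1,\ldots,\Omega_n,\sigma_{\mathbf x},\sigma_{\mathbf a})$ of Definition 1.1 form a standard Borel space $\mathcal D$.

We regard all eight properties as subsets of $\mathcal D$. The dual $X^*$ carries the weak\* Borel structure. It is standard, and the pairing and the dual norm are Borel.

*Nonreflexivity.* We use the theorem of Pełczyński and Singer [15, 16]: every nonreflexive Banach space contains a basic sequence $\{z_j\}$ with $\inf_j\|z_j\|>0$ and $\sup_j\|z_1+\dots+z_j\|<+\infty$.

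## 2 Sequential conditions

### 2.1 Definition and basic properties

**Definition 2.1 (Sequential condition).** A set $\mathcal S\subset\mathcal D$ is a *sequential condition* if there is a Borel set $\mathcal R\subset\mathcal D\times X^{\mathbb N}\times(X^n\times(X^*)^n)^{\mathbb N}$ with the following property. A tuple $D$ belongs to $\mathcal S$ if and only if there exist $w^k\in X$, $y_i^k\in\Omega_i$ and $y_i^{*k}\in N_{\Omega_i}(y_i^k)$ such that
$$\big(D,\{w^k\},\{(\mathbf y^k,\mathbf y^{*k})\}\big)\in\mathcal R.$$

The sequence $\{w^k\}$ can encode countably many auxiliary sequences of vectors and numbers. Both (GS) and the conjunction of (GS) and (PD) are sequential conditions.

Call a family $D_p\in\mathcal D$ $(p\in\mathcal C)$, with sets $\Omega_i^p$, *admissible* if $p\mapsto D_p$ is Borel and each relation "$x\in\Omega_i^p$ and $x^*\in N_{\Omega_i^p}(x)$" is Borel in $(p,x,x^*)$.

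**Lemma 2.1.**

1. *Every analytic subset of $\mathcal D$ is a sequential condition.*
2. *If $\mathcal S$ is a sequential condition and $\{D_p\}$ is admissible, then $\{p\mid D_p\in\mathcal S\}$ is analytic.*
3. *A Borel family is admissible if $X$ is Asplund or all its sets are convex.*

*Proof.* An analytic set is the projection of a Borel subset of $\mathcal D\times X^{\mathbb N}$, and zero normals always exist. This proves the first assertion. The set in the second assertion is the projection of a Borel set.

In the third assertion, $N$ is the Fréchet cone. For $x\in\Omega$, we have $x^*\in N_\Omega(x)$ exactly when, for every rational $\varepsilon>0$, there is a rational $\delta>0$ such that
$$\langle x^*,\omega_j(\Omega)-x\rangle\le\varepsilon\|\omega_j(\Omega)-x\|\quad\text{whenever }\|\omega_j(\Omega)-x\|<\delta.$$
This relation is Borel. ∎

### 2.2 Upper estimates

By a diagonal choice, $\mathbf{AS}(\sigma_{\mathbf x})$ holds if and only if, for every rational $\varepsilon\in(0,1)$ and all sufficiently large $k$,
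$$\zeta(\mathbf u+\mathbf a)>\|\mathbf a\|/\varepsilon\quad\text{for some }\mathbf u\in\widehat\Omega\cap B_\varepsilon(\mathbf x^k)\text{ and }\mathbf a\in\varepsilon\mathbb B.\tag{1}$$
The other seven properties have the same description, with the following changes.

- For fixed translations, take $\mathbf a=\mathbf a^k$.
- For **S**, take $\mathbf u=\mathbf x^k$.
- For **E** (respectively **GE**), take $\mathbf u=\mathbf x^k$ and replace $\|\mathbf a\|/\varepsilon$ by some (respectively every) rational $\rho>0$, independent of $\varepsilon$ and $k$.

**Proposition 2.1.**

1. *All eight properties are $\boldsymbol\Sigma^1_2$. With fixed translations, **GE**, **E** and **S** are coanalytic.*
2. *All eight are Borel if $\dim X<\infty$, or if $X$ is reflexive and the sets are convex.*
3. *$\mathbf{AS}(\sigma_{\mathbf x})$ is Borel. For convex sets, so are $\mathbf{GE}(\sigma_{\mathbf x})$, $\mathbf E(\sigma_{\mathbf x})$ and $\mathbf S(\sigma_{\mathbf x})$.*

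*Proof.* 1. The relation $\zeta(\mathbf y)<r$ asserts the existence of a $v\in r\mathbb B$ with $d(v+y_i,\Omega_i)=0$ for all $i$, so it is analytic. Hence $\zeta(\mathbf y)>r$ is coanalytic, and the assertion follows from (1) and its variants.

2. For $r\ge0$, put
$$G(\mathbf y,r):=\inf_{\|v\|\le1}d\big(\mathbf y+r(v,\ldots,v),\widehat\Omega\big).$$
This function is continuous in $(\mathbf y,r)$ and Borel in the sets. If $G(\mathbf y,r)>0$, then $\zeta(\mathbf y)\ge r+G(\mathbf y,r)>r$.

Under either assumption, the infimum is attained, by compactness or weak compactness. So $\zeta(\mathbf y)>r$ is equivalent to $G(\mathbf y,r)>0$. This is an open condition. The points $\mathbf u$ and $\mathbf a$ in (1) and its variants can therefore be restricted to countable dense sets, using the maps $\omega_j$. All quantifiers then become countable.

3. In an arbitrary $X$, replace the inequality in (1) by $G(\mathbf u+\mathbf a,\|\mathbf a\|/\varepsilon)>0$. As above, the resulting property is Borel and implies $\mathbf{AS}(\sigma_{\mathbf x})$. We prove the converse by the Lyusternik–Graves iteration; cf. [7].

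Suppose that, for some rational $\varepsilon\in(0,1)$ and infinitely many $k$,
$$G(\mathbf u+\mathbf a,\|\mathbf a\|/\varepsilon)=0\quad\text{for all }\mathbf u\in\widehat\Omega\cap B_\varepsilon(\mathbf x^k),\ \mathbf a\in\varepsilon\mathbb B.$$
Fix such a $k$ and put $\delta:=\varepsilon^2/8$. Let $\mathbf u_0\in\widehat\Omega\cap B_\delta(\mathbf x^k)$ and $\|\mathbf b_0\|<\delta$. Choose successively $v_j\in X$ and $\mathbf u_{j+1}\in\widehat\Omega$ so that
$$\|v_j\|\le\|\mathbf b_j\|/\varepsilon,\qquad \mathbf b_{j+1}:=\mathbf u_j+\mathbf b_j+(v_j,\ldots,v_j)-\mathbf u_{j+1},\qquad \|\mathbf b_{j+1}\|\le\|\mathbf b_j\|/2.$$
Since $\|\mathbf u_{j+1}-\mathbf u_j\|\le3\|\mathbf b_j\|/\varepsilon$, all $\mathbf u_j$ stay within $\delta+6\delta/\varepsilon<\varepsilon$ of $\mathbf x^k$. So the construction can always be continued.

With $v:=\sum_jv_j$, we obtain $\mathbf u_0+\mathbf b_0+(v,\ldots,v)=\lim_j\mathbf u_j\in\widehat\Omega$. Thus $\zeta(\mathbf u_0+\mathbf b_0)\le2\|\mathbf b_0\|/\varepsilon\le\|\mathbf b_0\|/\delta$, and (1) fails with $\delta$ in place of $\varepsilon$.

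For convex sets, the four properties with non-fixed translations coincide [5, Proposition 2.9]. ∎

## 3 Lower estimates

In this section, $\dim X=\infty$ and $n=2$.

### 3.1 Two coding lemmas

For a continuous $\varphi:\mathcal C\times\mathcal N\to[0,1]$, write $\varphi_p:=\varphi(p,\cdot)$. Denote the set of omitted values by
$$H_p:=[0,1]\setminus\varphi_p(\mathcal N).$$

**Lemma 3.1.** *Let $A\subset\mathcal C$.*

1. *If $A$ is coanalytic, there is a continuous $\varphi$ such that $H_p=\emptyset$ for $p\notin A$, and $0\in H_p$ for $p\in A$.*
2. *If $A$ is $\boldsymbol\Sigma^1_2$, there is a continuous $\varphi$ such that $H_p=\emptyset$ for $p\notin A$, and $H_p\cap(1-H_p)\cap(0,\delta)$ is uncountable for $p\in A$ and every $\delta>0$.*

*Proof.* Let $W\subset\mathcal C\times[0,1]$ be analytic, with sections $W_p$. We first construct a continuous $\varphi$ such that
$$W_p\subset\varphi_p(\mathcal N)\subset W_p\cup(\mathbb Q\setminus\{0\}).\tag{2}$$
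There is a closed set $F\subset\mathcal C\times\mathcal C\times\mathcal N$ such that $\sum_j\beta_j2^{-j}\in W_p$ exactly when $(p,\beta,\eta)\in F$ for some $\eta$.

Given $(p,\beta,\eta)$, let $m$ be the least positive integer such that no element of $F$ agrees with it in the first $m$ coordinates of each factor. Put $m:=\infty$ if there is none; this happens exactly on $F$. Define
$$\varphi(p,\beta,\eta):=\sum_{j\le m}\beta_j2^{-j}+2^{-m}.$$
If two triples agree in their first $l$ coordinates, their values differ by at most $2^{-l}$. So $\varphi$ is continuous. Identifying $\mathcal C\times\mathcal N$ with $\mathcal N$ gives (2).

For the first assertion, take $W:=(\mathcal C\setminus A)\times[0,1]$.

For the second, write $A$ as the projection of a coanalytic set $Q\subset\mathcal C\times\mathcal C$. Choose a Borel map $\pi:[0,1]\to\mathcal C$ with $\pi(1-y)=\pi(y)$ whose fibres are all uncountable in every interval $(0,\delta)$. For example, on each $(1/(j+1),1/j]$ with $j\ge2$, use the first component of a Borel isomorphism onto $\mathcal C^2$. Then take $W:=\{(p,y)\mid(p,\pi(y))\notin Q\}$. ∎

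**Lemma 3.2.** *Let $Y$ be an infinite-dimensional Banach space. There exist a closed subspace $Z\subset Y$ of infinite codimension and a homeomorphism $w$ of $\mathcal N$ onto a bounded closed subset of $Z$.*

*If $Y$ is nonreflexive, the following can also be ensured. Whenever $\mu_j$ are finitely supported probability measures on $\mathcal N$ and $\int w\,d\mu_j$ converges, there is an $\eta\in\mathcal N$ such that $\liminf_j\mu_j(U)>0$ for every neighbourhood $U$ of $\eta$.*

*Proof.* Take a basic sequence $\{f_j\}$ that is bounded and bounded away from zero.

If $Y$ is nonreflexive, use $f_j:=z_1+\dots+z_j$, with $\{z_j\}$ from the Pełczyński–Singer theorem. This sequence is basic: its $m$th partial sum operator is $x\mapsto P_mx-z_{m+1}^*(x)f_m$, where $P_m$ and $z_m^*$ are the partial sum operators and coordinate functionals of $\{z_j\}$. The functional $g:=z_1^*$ satisfies $g(f_j)=1$ for all $j$.

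Discard every second term, and index the remaining ones by the nonempty finite sequences $s$ of positive integers. Let $Z$ be their closed span, and put
$$w(\eta):=\sum_{m=1}^\infty2^{-m}f_{\eta|m},$$
where $\eta|m$ is the initial segment of length $m$. The map $w$ is bounded and continuous. The coordinate functionals $f_s^*$ have norms at most some $M$, so $\eta|m\ne\eta'|m$ implies $\|w(\eta)-w(\eta')\|\ge2^{-m}/M$. Hence convergence of $w(\eta^j)$ implies convergence of $\eta^j$. This proves the first assertion.

In the nonreflexive case, let $\int w\,d\mu_j\to z$. Write $|s|$ for the length of $s$ and $[s]$ for the set of its infinite extensions. Then
$$\lambda_s:=\lim_j\mu_j([s])=2^{|s|}f_s^*(z).$$
Put $\lambda_\emptyset:=1$. By Fatou's lemma, $\sum_l\lambda_{(s,l)}\le\lambda_s$ for every $s$, so $\sum_{|s|=m}\lambda_s\le1$ for every $m$. On the other hand, $g\circ w=1$, and the basis expansion of $z$ gives
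$$1=g(z)=\sum_{m=1}^\infty2^{-m}\sum_{|s|=m}\lambda_s.$$
All the preceding inequalities are therefore equalities. We can thus choose $\eta$ recursively so that $\lambda_{\eta|m}>0$ for every $m$. ∎

### 3.2 Fixed translations

The given translations may span a dense subspace. The next lemma provides directions independent of them in a weaker, algebraic sense, which is enough for the construction.

**Lemma 3.3.** *Let $Z\subset X$ be a closed subspace of infinite codimension, and let $\{b^k\}\subset X$ be bounded. There exist $g_m\in Z^\perp$ $(m\in\mathbb N)$ such that*

1. *$\sup_m|g_m(b^k)|\le1$ for infinitely many $k$;*
2. *the subspace $X_0:=\{x\mid\sup_m|g_m(x)|<+\infty\}$ contains every $b^k$ and has infinite algebraic codimension.*

*Proof.* Let $\{d^j\}$ be a dense sequence in $X$ containing all $b^k$, and put $I_0:=\mathbb N$. Given an infinite set $I_{m-1}$, choose $k_m\in I_{m-1}$ larger than the previously chosen indices.

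Take a two-dimensional subspace of $Z^\perp$ annihilating $d^1,\ldots,d^m$ and $b^{k_1},\ldots,b^{k_m}$. Along a subsequence of $I_{m-1}$, the vectors $b^k$ converge as functionals on this subspace. Choose $g_m$ of norm $m$ in the kernel of the limit. There is an infinite $I_m\subset I_{m-1}$ on which $|g_m(b^k)|\le1$.

The first assertion holds for every $k=k_j$, and $X_0$ contains all $d^j$.

Suppose that $X=X_0+L$ with $\dim L<\infty$. The unit functionals $g_m/m$ tend to zero pointwise, so $\|g_m|_L\|=o(m)$. The functionals $g_m/(1+\|g_m|_L\|)$ are then pointwise bounded on $X$, while their norms tend to $+\infty$. This contradicts the Banach–Steinhaus theorem. ∎

**Theorem 3.1.** *Let $a_1^k\ne a_2^k$ for all $k$, and let $\varphi:\mathcal C\times\mathcal N\to[0,1]$ be continuous. There exist $\alpha_0>0$, a closed convex cone $\Omega_2$ and closed sets $\Omega_1^p\ni0$, convex if $X$ is nonreflexive, such that the family $(\Omega_1^p,\Omega_2,0,\sigma_{\mathbf a})$ is admissible and*

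1. *if $0\in H_p$, then $\mathbf{GE}(0;\sigma_{\mathbf a})$ holds;*
2. *if $0\in\operatorname{cl}H_p$, then $\mathbf{AS}(0;\sigma_{\mathbf a})$ holds;*
3. *if $H_p=\emptyset$, then $\widetilde\alpha(0;\sigma_{\mathbf a})\ge\alpha_0$.*

*Proof.* *The set $\Omega_2$.* Put $c^k:=a_1^k-a_2^k$, $r_k:=\|\mathbf a^k\|$ and $b^k:=c^k/r_k$, so that $\|b^k\|\le2$. By the Baire theorem, there is an $h\in X^*$ with $\|h\|\le1/2$ and $h(c^k)\ne0$ for all $k$.

Apply Lemma 3.2 to $Y:=\ker h$, and then Lemma 3.3. Define
$$\nu(x):=\max\Big\{|h(x)|,\ \sup_m|g_m(x)|\Big\}.$$
This function is sublinear and lower semicontinuous. It vanishes on $Z$ and is finite exactly on $X_0$. The set $I:=\{k\mid\nu(b^k)\le1\}$ is infinite.

Choose $e_0,e_1,e_2$ linearly independent modulo $X_0$, and put
$$\Omega_2:=\{te_0-x\mid t\ge0,\ \nu(x)\le t\}.$$
This is a convex cone. To see that it is closed, let $t_je_0-x_j$ converge, with $\nu(x_j)\le t_j$. If $t_j\to+\infty$ along a subsequence, then $x_j/t_j\to e_0$ and $\nu(e_0)\le1$, which is impossible. So $t_j$ and $x_j$ converge along a subsequence, and lower semicontinuity applies.

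*The sets $\Omega_1^p$.* We work in the topological direct sum $Z\oplus\operatorname{span}\{e_0,e_1,e_2\}$. Let $\gamma(y):=ye_1+y^2e_2$. If $X$ is reflexive, put
$$\Omega_1^p:=\gamma([0,1])\cup\big\{\gamma(\varphi_p(\eta))+t(e_0+w(\eta))\mid t\in[0,1],\ \eta\in\mathcal N\big\}.\tag{3}$$
This set is closed. Indeed, along a convergent sequence from the second part, the coefficients $t$ converge. If their limit is zero, the limit point lies in $\gamma([0,1])$. Otherwise the points $w(\eta)$ converge, and hence so do the $\eta$.

If $X$ is nonreflexive, let $\Omega_1^p$ be the closed convex hull of (3). It consists of the points $(1-t)x_0+tx_1$ with $t\in[0,1]$,
$$x_0\in K_0:=\operatorname{conv}\gamma([0,1]),\qquad x_1\in K_1:=\overline{\operatorname{conv}}\{\gamma(\varphi_p(\eta))+e_0+w(\eta)\mid\eta\in\mathcal N\},$$
because $K_0$ is compact and $K_1$ is closed and bounded.

In both cases, $\Omega_1^p$ is the closure of countably many points depending continuously on $p$. The family is admissible by Lemma 2.1(3). With $M:=\sup_\eta\|w(\eta)\|$, the sets have the following two properties.

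- **(a)** If $y\in H_p$, $x\in\Omega_1^p$ and $x-\gamma(y)\in\mathbb Re_0+Z$, then $x=\gamma(y)$.
- **(b)** Let $H_p=\emptyset$, let $u\in\Omega_1^p$ have $e_0$-coordinate at most $1/2$, and let $0<r\le1/2$. Then $u+r(e_0+z)\in\Omega_1^p$ for some $z\in Z$ with $\|z\|\le M$.

For the set (3), both follow directly from the formula. We verify them for its closed convex hull.

For (a), write $x=(1-t)x_0+tx_1$. Let $\xi_1,\xi_2$ be the coordinates along $e_1,e_2$. The continuous affine function $\psi:=\xi_2-2y\xi_1+y^2$ equals $(y'-y)^2$ on $\gamma(y')+\mathbb Re_0+Z$. So it is nonnegative on $K_0\cup K_1$, and $\psi(x)=0$.

If $t>0$, then $\psi(x_1)=0$. Hence there are finitely supported probability measures $\mu_j$ such that $\int w\,d\mu_j$ converges and $\int(\varphi_p-y)^2d\mu_j\to0$. By continuity of $\varphi_p$, the point $\eta$ given by Lemma 3.2 satisfies $\varphi_p(\eta)=y$. This contradicts $y\in H_p$. So $t=0$, $x\in\operatorname{span}\{e_1,e_2\}$, and $x=\gamma(y)$.

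For (b), write $u=(1-t)x_0+tx_1$. Since $\varphi_p$ is onto, $x_0$ is a convex combination $\sum_i\lambda_i\gamma(\varphi_p(\eta_i))$. Put $z:=\sum_i\lambda_iw(\eta_i)$. Then $x_0+e_0+z\in K_1$, and
$$u+r(e_0+z)=(1-t-r)x_0+r(x_0+e_0+z)+tx_1\in\Omega_1^p.$$

*Assertions 1 and 2.* We claim that
$$\zeta\big((\gamma(y),0)+\mathbf a^k\big)=+\infty\qquad(y\in H_p,\ k\in\mathbb N).\tag{4}$$
Otherwise, there is a $v$ with $x:=v+\gamma(y)+a_1^k\in\Omega_1^p$ and $v+a_2^k=te_0-x'$, where $\nu(x')\le t$. Subtracting gives
$$x-\gamma(y)=te_0+c^k-x'\in te_0+X_0.$$
Since $e_0,e_1,e_2$ are independent modulo $X_0\supset Z$, it follows that $x-\gamma(y)\in te_0+Z$. By (a), $x=\gamma(y)$. Hence $t=0$ and $x'=c^k$. This gives $|h(c^k)|\le\nu(x')=0$, a contradiction.

Taking $y=0$ in (4) proves assertion 1. Taking $\mathbf u^k:=(\gamma(y_k),0)$ with $H_p\ni y_k\to0$ proves assertion 2.

*Assertion 3.* Let $H_p=\emptyset$, let $k\in I$ be large, and let $\mathbf u\in\Omega_1^p\times\Omega_2$ be close to $0$. Take $z$ from (b) for $u_1$ and $r_k$, and put $v:=r_k(e_0+z)-a_1^k$. Then $v+u_1+a_1^k\in\Omega_1^p$. Since $\nu(b^k-z)\le1$, we also have
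$$v+u_2+a_2^k=u_2+r_k\big(e_0-(b^k-z)\big)\in\Omega_2.$$
Thus $\zeta(\mathbf u+\mathbf a^k)\le(\|e_0\|+M+1)\|\mathbf a^k\|$. As $I$ is infinite, we can take $\alpha_0:=(\|e_0\|+M+1)^{-1}$. ∎

### 3.3 Non-fixed translations

If $\Omega_2$ is the kernel of a continuous linear map $h$, then
$$\zeta(\mathbf a)=\inf\{\|x-a_1\|\mid x\in\Omega_1,\ h(x)=h(a_1-a_2)\}.\tag{5}$$

**Theorem 3.2.** *Let $A\subset\mathcal C$ be $\boldsymbol\Sigma^1_2$. There is an admissible family of pairs $\{\Omega_1^p,\Omega_2\}$, with $\Omega_2$ a fixed hyperplane, such that $\mathbf{GE}(0)$ holds for $p\in A$ and $\mathbf S(0)$ fails for $p\notin A$.*

Here the component $\sigma_{\mathbf a}$ of the data plays no role and is fixed arbitrarily.

*Proof.* Write $X=Y\oplus\mathbb Re\oplus\mathbb Re'$ with $Y$ closed. Let $h$ be the $e$-coordinate and $\Omega_2:=\ker h$. Take $\varphi$ from Lemma 3.1(2) and $w:\mathcal N\to Y$ from Lemma 3.2. The set
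$$\Gamma^p:=\{0\}\cup\{\pm\varphi_p(\eta)(e+w(\eta))\mid\eta\in\mathcal N\}$$
is closed, by the argument used for (3).

Restricting $\eta$ to a countable dense set gives a dense sequence $\{x_j^p\}$ in $\Gamma^p$ that is continuous in $p$. Arrange for each term to be repeated infinitely often, and put
$$\Omega_1^p:=\Gamma^p\cup\{x_j^p+e'/j\mid j\in\mathbb N\}.$$
This set is closed and Borel in $p$. Its isolated points are dense in it, so its Clarke tangent cone is $\{0\}$ and its Clarke normal cone is $X^*$ at every point. The family is therefore admissible whether or not $X$ is Asplund.

Let $p\in A$. The set $h(\Omega_1^p)$ differs from $\pm\varphi_p(\mathcal N)$ by at most the point $0$, so it omits a sequence $t_k\downarrow0$. By (5), $\zeta(t_ke,0)=+\infty$, and $\mathbf{GE}(0)$ holds.

Let $p\notin A$. Every $t\in[-1,1]$ equals $h(x)$ for some $x\in\Omega_1^p$ with $\|x\|\le C|t|$, where $C:=\|e\|+\sup_\eta\|w(\eta)\|$. By (5), $\zeta(\mathbf a)\le(2C\|h\|+1)\|\mathbf a\|$ for all small $\mathbf a$. So $\mathbf S(0)$ fails. ∎

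*Proof of Theorems 1.2 and 1.3.* The upper estimates are in Proposition 2.1. Borel properties are sequential conditions by Lemma 2.1(1).

Let $A$ be coanalytic. Lemma 3.1(1) and Theorem 3.1 give an admissible family in which $\mathbf{GE}(0;\sigma_{\mathbf a})$ holds for $p\in A$, while $\mathbf{AS}(0;\sigma_{\mathbf a})$ fails for $p\notin A$. Every property lying between these two thus has preimage $A$. This proves the $\boldsymbol\Pi^1_1$-completeness assertions. If $A$ is not analytic, Lemma 2.1(2) shows that no such property is a sequential condition. This is Theorem 1.2(1).

Lemma 3.1(2) and Theorem 3.1 give the $\boldsymbol\Sigma^1_2$-completeness of $\mathbf{AS}(0;\sigma_{\mathbf a})$. When $X$ is nonreflexive, both families consist of convex sets.

Theorem 3.2 gives the remaining completeness assertions and, with $A$ not analytic, Theorem 1.2(2). For $n>2$, append copies of $X$ with zero translations. ∎

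**Remark 3.1.** For $p\notin A$, the constants $\widetilde\alpha$ in Theorem 3.1 and $\alpha$ in Theorem 3.2 are bounded below independently of $p$. The lower estimates therefore also apply to the corresponding $\alpha$-stationarity properties of [5] for all sufficiently small $\alpha>0$.

## 4 Intersections of quadrics

### 4.1 Two quadrics

Write a continuous polynomial of degree at most two on $\ell_2$ as $q(x)=\langle T\hat x,\hat x\rangle$. Here $\hat x:=(1,x)$, and $T$ is a bounded self-adjoint operator on $\mathbb R\times\ell_2$.

Bounded operators form a standard Borel space under the structure generated by their matrix entries. Evaluation and composition are Borel. So is the orthogonal projection onto $\ker T$, being the strong limit of $\exp(-jT^2)$ as $j\to+\infty$.

**Lemma 4.1.** *The set of pairs $(q_1,q_2)$ having a common zero in $\mathbb B$ is Borel.*

*Proof.* The pairs with a finitely supported common zero in $\mathbb B$ form a Borel set, by compactness of finite-dimensional closed balls.

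This set contains every pair with a common zero $x\in\mathbb B$ at which the two gradients are independent. Indeed, the derivative at $x$ is then surjective on some $\mathbb R^m\subset\ell_2$. By the implicit function theorem, a finitely supported point close to $x$ can be corrected to a common zero by adding a small element of $\mathbb R^m$.

It remains to treat zeros with dependent gradients. For $\lambda$ in the unit circle, put
$$T_\lambda:=\lambda_1T_1+\lambda_2T_2,\qquad T_\lambda':=-\lambda_2T_1+\lambda_1T_2.$$
A point $x$ is a common zero with dependent gradients exactly when, for some $\lambda$,
$$T_\lambda\hat x=0,\qquad\langle T_\lambda'\hat x,\hat x\rangle=0.\tag{6}$$
Let $\mathcal M$ be the set of triples $(T_1,T_2,\lambda)$ for which (6) has a solution in $\mathbb B$. By the Arsenin–Kunugui theorem, it suffices to show that $\mathcal M$ is Borel and has $\sigma$-compact sections in $\lambda$.

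Let $K:=\{(\tau,x)\mid\|x\|<\tau\}$, and let $\Pi$ be the orthogonal projection onto $\ker T_\lambda$. A triple belongs to $\mathcal M$ if and only if the quadratic form of $T_\lambda'$ vanishes somewhere on the convex set $K\cap\ker T_\lambda$. This happens exactly when one of the following holds:

- the form takes both signs on $K\cap\ker T_\lambda$;
- $K$ meets $\ker T_\lambda\cap\ker(\Pi T_\lambda')=\ker(T_\lambda^2+T_\lambda'\Pi T_\lambda')$.

Indeed, without a change of sign, any zero is a local extremum of the form on $\ker T_\lambda$. Since $K$ is open, both alternatives can be tested on the projections of a countable dense set onto the respective kernels. So $\mathcal M$ is Borel.

Now fix $T_1$, $T_2$ and $r<1$. We show that the set of $\lambda$ for which (6) has a solution with $\|x\|\le r$ is closed. Let $\lambda^j\to\lambda$, with corresponding solutions $x^j$. We may assume that the $\lambda^j$ are pairwise non-proportional and that $x^j$ converges weakly to some $x$.

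For $i\ne j$, self-adjointness gives
$$\langle T_{\lambda^i}\hat x^i,\hat x^j\rangle=\langle T_{\lambda^j}\hat x^i,\hat x^j\rangle=0.$$
Hence $\langle T_l\hat x^i,\hat x^j\rangle=0$ for $l=1,2$. By (6), this also holds for $i=j$. So $q_1$ and $q_2$ vanish on the closed convex hull of $\{x^j\}$, which contains $x$. Passing to the weak limit gives $T_\lambda\hat x=0$. Thus $x$ solves (6), and $\|x\|\le r$. ∎

*Proof of Theorem 1.4(1).* After an affine change of variable, Lemma 4.1 applies to any open ball. So $\Omega_1=\{q_1=q_2=0\}$ is a Borel function of $(q_1,q_2)$ on the Borel set where it is nonempty.

The inequality $\zeta(\mathbf y)<r$ says that the polynomials $z\mapsto q_l(z+y_1-y_2)$ have a common zero in $\Omega_2\cap B_r(y_2)$. This set is empty or is an open ball of the Hilbert space $\Omega_2$, with centre and radius continuous in $(y_2,r)$. By Lemma 4.1, $\zeta(\mathbf y)$ is Borel in $(q_1,q_2,\mathbf y)$.

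By (1) and its variants, each property is analytic in $(q_1,q_2,\sigma_{\mathbf x},\sigma_{\mathbf a})$. Its image in $\mathcal D$ is analytic, and Lemma 2.1(1) applies. ∎

### 4.2 Three quadrics

Three quadratic equations can force equality in the Cauchy–Schwarz inequality, and so make two vectors proportional. We use this to make infinitely many coordinates prescribed polynomials of one scalar. The sum of their squares can then be any positive lower semicontinuous function of that scalar.

**Theorem 4.1.** *For $X=\ell_2$, the sets $\Omega_1^p$ in Theorem 3.2 can be chosen to be intersections of three quadrics, two of which do not depend on $p$.*

*Proof.* Take $\varphi$ from Lemma 3.1(2), and identify $\mathcal N$ with the irrationals in $(0,1)$.

*A semicontinuous function.* For irrational $\lambda$ with $|\lambda|<1/8$, define $\theta=\theta(p,\lambda)$ by
$$\frac1\theta=\Big\lfloor\frac1\lambda\Big\rfloor-3+\varphi_p\Big(\frac1\lambda-\Big\lfloor\frac1\lambda\Big\rfloor\Big).\tag{7}$$
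This function is jointly continuous on its domain. We have $\theta=\lambda/(1-\kappa\lambda)$ with $\kappa:=1/\lambda-1/\theta\in[2,4]$. Since $1/2\le1-\kappa\lambda\le3/2$, it follows that $|\lambda|\le3|\theta|/2$ and
$$\tfrac43\lambda^2\le\theta-\lambda\le8\lambda^2.\tag{8}$$
Extend $\theta$ to $\mathcal C\times[-1/8,1/8]$ by taking lower limits. The extension is lower semicontinuous, satisfies (8), and keeps its values at irrational $\lambda$.

Put
$$\chi(p,\lambda):=\frac1{\lambda^2}\Big((1+\theta(p,\lambda)-\lambda)^2-\frac1{1-\lambda^2}\Big)\qquad(0<|\lambda|\le1/8).$$
By (8), $1\le\chi\le17$ there. Set $\chi(p,0):=1$, and $\chi(p,\lambda):=+\infty$ for $1/8<|\lambda|\le1$. Then $\chi$ is lower semicontinuous on the compact space $\mathcal C\times[-1,1]$.

*A sum of squares.* Choose continuous functions $0<\chi_1<\chi_2<\cdots$ converging pointwise to $\chi$. There are polynomials $f_j(p,\lambda)=\sum_{m\ge0}c_{jm}(p)\lambda^m$ in $\lambda$, with continuous coefficients, such that
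$$\chi_j<f_1^2+\dots+f_j^2<\chi_{j+1}.$$
To obtain $f_j$, apply the Stone–Weierstrass theorem to the square root of $(\chi_j+\chi_{j+1})/2-\sum_{i<j}f_i^2$. Thus
$$\sum_{j=1}^\infty f_j(p,\lambda)^2=\chi(p,\lambda).\tag{9}$$

*The quadrics.* Represent $X$ as $\ell_2^3\times\mathbb R^2$, with points $x=(z,y,y',s,t)$. Let $h(x):=z_1+t$ and $\Omega_2:=\ker h$. Define $L_p:X\to\ell_2$ by
$$(L_px)_j:=\epsilon_j\Big(y_j-\sum_{m\ge0}c_{jm}(p)z_{m+1}\Big),$$
where $\epsilon_j>0$ is so small that this functional has norm at most $2^{-j}$ for all $p$. Consider the continuous affine maps from $X$ to $\ell_2^3$ given by
$$U_p(x):=(z,\ y',\ L_px),\qquad V(x):=\big((1,z_1,z_2,\ldots),\ y,\ 0\big).$$
Let $\Omega_1^p$ be the solution set of
$$\|U_p(x)\|^2=s^2,\qquad\|V(x)\|^2=(1+t)^2,\qquad\langle U_p(x),V(x)\rangle=s(1+t).\tag{10}$$
Only the first equation depends on $p$, and $0\in\Omega_1^p$.

Let $x$ solve (10). Then $|1+t|\ge1$, and $\lambda:=s/(1+t)$ satisfies $\|U_p(x)-\lambda V(x)\|^2=0$. Consequently,
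$$z_m=\lambda^m,\qquad y_j=\lambda f_j(p,\lambda),\qquad y'=\lambda y,\qquad s=\lambda(1+t).\tag{11}$$
Since $z\in\ell_2$, we have $|\lambda|<1$. Since $y\in\ell_2$, (9) then gives $|\lambda|\le1/8$. Moreover,
$$\|V(x)\|^2=(1-\lambda^2)^{-1}+\lambda^2\chi=(1+\theta-\lambda)^2,$$
so that
$$1+t=\pm(1+\theta(p,\lambda)-\lambda).\tag{12}$$
Conversely, for every $|\lambda|\le1/8$, formulas (11) and (12) define two solutions $x_\pm(p,\lambda)$ of (10). By (8) and the bound $\chi\le17$, there is an absolute constant $C$ such that
$$h(x_+(p,\lambda))=\theta(p,\lambda),\qquad\|x_+(p,\lambda)\|\le C|\lambda|,\qquad h(x_-(p,\lambda))<-1.\tag{13}$$

Each $x_\pm(p,\lambda)$ is Borel in $p$. Restricted to irrational $\lambda$, it is continuous in $\lambda$, because its coordinates and its norm are. The rational $\lambda$, together with a countable dense set of irrationals, therefore give a dense subset of $\Omega_1^p$. So the family is Borel, and hence admissible.

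*The two cases.* Let $p\notin A$. Then $\varphi_p$ is onto. By (7), every $\tau$ with $0<|\tau|\le1/11$ equals $\theta(p,\lambda)$ for some irrational $\lambda$. By (13), $\tau=h(x)$ for some $x\in\Omega_1^p$ with $\|x\|\le3C|\tau|/2$. By (5), $\mathbf S(0)$ fails.

Let $p\in A$ and $k\in\mathbb N$. There are uncountably many $\xi\in H_p\cap(1-H_p)\cap(0,1)$. By (7), for any such $\xi$, neither of the numbers $\pm1/(k+\xi)$ is a value of $\theta(p,\cdot)$ at an irrational point. Rational points contribute only countably many values. By (13), we can therefore choose $\tau_k$ with
$$0<\tau_k<1/k,\qquad\pm\tau_k\notin h(\Omega_1^p).\tag{14}$$
By (5), $\mathbf{GE}(0)$ holds. ∎

*Proof of Theorem 1.4(2).* All closed hyperplanes through the origin are unitarily equivalent. So Theorem 4.1 gives the required reductions, and Lemma 2.1(2) excludes sequential characterisations.

For the upper estimate, the relation "$\Omega_1$ is the common zero set of $q_1,\ldots,q_m$" is coanalytic. The class of sets under consideration is thus $\boldsymbol\Sigma^1_2$, and Proposition 2.1(1) applies. ∎

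The sets (10) are singular. For extremality, the obstruction persists for smooth manifolds.

**Corollary 4.1.** *Let $F$ range over continuous polynomial maps $\ell_2\to\mathbb R^2$ of degree at most $8$ with $F(0)=0$. Extremality of $\{\operatorname{gph}F,\ \ell_2\times\{0\}\}$ at the origin is not equivalent to any sequential condition.*

*Proof.* Write (10) as $q_1=q_2=q_3=0$, and identify $\mathbb R^2$ with $\mathbb C$. On $X\times\mathbb R\cong\ell_2$, define
$$F_p(x,r):=\Big(h(x)+\mathrm i\big(q_1(x)^2+q_2(x)^2+q_3(x)^2+r^2\big)\Big)^2.$$
The graphs form an admissible family.

Let $p\notin A$. Every small complex number has the form $(\tau+\mathrm ir^2)^2$ with $\tau$ and $r$ small, so $F_p$ attains it near the origin. By (5), $\zeta(\mathbf a)\to0$ as $\mathbf a\to0$, and the pair is not extremal.

Let $p\in A$. By (14), $F_p$ omits the values $\tau_k^2$, and the pair is globally extremal. It remains to take $A$ not analytic and apply Lemma 2.1(2). ∎

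## 5 Conclusions

For closed sets in an infinite-dimensional separable Banach space, approximate stationarity with non-fixed translations is the only one of the eight properties that has a sequential characterisation. In the Asplund case, this is the property already characterised in [5]. In this sense, the sequential extended extremal principle cannot be extended.

For fixed translations that move two sets relative to each other, no sequential strengthening of (GS) and (PD) is both necessary and sufficient. For extremality and stationarity with non-fixed translations, the same is true already for a hyperplane and an intersection of three quadrics in $\ell_2$.

These results concern conditions with countably many witnesses. They do not exclude characterisations that use nets or universal quantifiers over uncountable sets.

## References

1. Agler, J.: Geometric and topological properties of the numerical range. Indiana Univ. Math. J. **31**, 767–777 (1982)
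2. Becker, H., Kahane, S., Louveau, A.: Some complete $\Sigma^1_2$ sets in harmonic analysis. Trans. Amer. Math. Soc. **339**, 323–336 (1993)
3. Christensen, J.P.R.: On some properties of Effros Borel structure on spaces of closed subsets. Math. Ann. **195**, 17–23 (1971)
4. Cuong, N.D., Kruger, A.Y.: Sequential extremal principle and necessary conditions for minimizing sequences. Optimization (2026). DOI 10.1080/02331934.2025.2534122
5. Cuong, N.D., Kruger, A.Y., Thao, N.H.: Sequential extremal principle: refinements and applications. arXiv:2609.11232 (2026)
6. Dines, L.L.: On the mapping of quadratic forms. Bull. Amer. Math. Soc. **47**, 494–498 (1941)
7. Ioffe, A.D.: Metric regularity. Theory and applications – a survey. arXiv:1505.07920 (2015)
8. Kaufman, R.: Topics on analytic sets. Fund. Math. **139**, 215–229 (1991)
9. Kechris, A.S.: Classical Descriptive Set Theory. Springer, New York (1995)
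10. Kruger, A.Y.: On Fréchet subdifferentials. J. Math. Sci. **116**, 3325–3358 (2003)
11. Kruger, A.Y., Mordukhovich, B.S.: Extremal points and the Euler equation in nonsmooth optimization problems. Dokl. Akad. Nauk BSSR **24**, 684–687 (1980)
12. Kurka, O.: Structure of the set of norm-attaining functionals on strictly convex spaces. Canad. Math. Bull. **54**, 302–310 (2011)
13. Mordukhovich, B.S., Shao, Y.: Extremal characterizations of Asplund spaces. Proc. Amer. Math. Soc. **124**, 197–205 (1996)
14. Ostrovskii, M.I.: Weak\* closures and derived sets for convex sets in dual Banach spaces. arXiv:2112.04670 (2021)
15. Pełczyński, A.: A note on the paper of I. Singer "Basic sequences and reflexivity of Banach spaces". Studia Math. **21**, 371–374 (1962)
16. Singer, I.: Basic sequences and reflexivity of Banach spaces. Studia Math. **21**, 351–369 (1962)
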